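\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Real zeros of planar orthogonal polynomials\\ in the normal matrix model with two insertions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the zeros of the polynomials that are orthogonal in the plane with weight $|z^2+a^2|^{2cN}e^{-N|z|^2}$. For $a^2\ge 2c$ and integer $cN$, they are known to approach a real interval, the support of the mother body, when the degree $n$ grows like $tN$ with $t$ below a critical value $t^*$. We ask whether they lie \emph{on} this interval. For $a^2\ge 4c$ we prove that they do, for every real $N>0$ and every degree $n\le t^*N$, and that they are simple and interlacing. For $2c\le a^2<4c$ we prove the same for sufficiently large $cN$, with a slightly larger interval if $n/N$ is small. The constant $t^*$ is optimal for all $a^2\ge 2c$: just beyond it, a positive proportion of the zeros is non-real as $N\to\infty$.

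The proofs combine a criterion for real zeros in four term recurrences with non-asymptotic estimates for a system of discrete string equations.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Planar orthogonal polynomials}
Let $a,c,N>0$, and let $P_{n,N}$ be the monic polynomials, $\deg P_{n,N}=n$, determined by
\begin{equation}\label{orth}
\int_{\mathbb C}P_{n,N}(z)\overline{P_{m,N}(z)}\,|z^2+a^2|^{2cN}e^{-N|z|^2}dA(z)=h_{n,N}\delta_{nm}.
\end{equation}
They are the expected characteristic polynomials in the normal matrix model with two equal point charges inserted at $\pm ia$. When $n/N\to t$, the eigenvalues of this model fill a two-dimensional droplet $\Omega_t$.

The zeros of planar orthogonal polynomials are much less understood than those of orthogonal polynomials on the line. The general expansion of Hedenmalm and Wennman \cite{HW} holds outside the droplet and near its boundary, which is away from the zeros. For Gaussian weights with insertions, Riemann-Hilbert methods show in a number of cases that the zeros accumulate on curves inside the droplet, see \cite{BBLM} for one macroscopic charge and \cite{LY} for several bounded charges. The weight in \eqref{orth} was treated by Kieburg, Kuijlaars and Lahiry \cite{KKL}, starting from the multiple orthogonality found in \cite{BKP}.

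\subsection{The model with two insertions}\label{sec:KKL}
We recall what we need from \cite[Theorem 2.1, Remark 2.4, Section 2.4, Lemma 5.6]{KKL}. Let $a^2\ge 2c$. There is a critical time $t^*>0$ such that for $0<t<t^*$ (Phase 1) the exterior of $\Omega_t$ is the conformal image of $|w|>1$ under
\begin{equation}\label{f}
f(w)=\rho w+\frac{2\kappa w}{w^2+\alpha^2},\qquad \rho>0,\quad \kappa\in\mathbb R,\quad 0<\alpha<1,
\end{equation}
where
\begin{equation}\label{params}
a=\frac{\rho}{\alpha}-\frac{2\kappa\alpha}{1-\alpha^4},\qquad
c=\frac{\rho\kappa}{\alpha^2}+\frac{2\kappa^2(1+\alpha^4)}{(1-\alpha^4)^2},\qquad
t+2c=\rho^2+\frac{2\rho\kappa}{\alpha^2}.
\end{equation}
The map $f$ has four real critical points $\pm w_1,\pm w_2$ with $w_1>w_2>0$. The critical values $x_j(t)=f(w_j)$ increase with $t$, and they have a common limit as $t\to t^*$, which we denote by $x_1(t^*)$. The mother body of $\Omega_t$ is supported on $[-x_1(t),x_1(t)]$.

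By \cite[Theorem 2.8]{KKL}, the zeros of $P_{n,N}$ tend to this interval if $t<t^*$, $cN$ is an integer, and $N\to\infty$ with $n-tN$ bounded.

\subsection{Are the zeros real?}
That the limiting set is a real interval suggests a question about finite $N$: \emph{for which $n$ and $N$ do the zeros lie exactly on the mother body?}

Planar orthogonality gives no reason for zeros to be real. In the familiar examples where they are, such as Hermite polynomials for elliptic Gaussian weights \cite{EM} and Gegenbauer polynomials on an ellipse \cite{ANPV}, the polynomials are also orthogonal on the real line. For \eqref{orth} this explanation is not available, since non-real zeros appear at higher degrees. We show that the zeros are nevertheless real up to the very end of Phase 1, for every $N$ if $a^2\ge4c$, and for large $cN$ if $2c\le a^2<4c$. We are not aware of earlier work on this question.

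\section{Statement of results}

\subsection{Zeros on the mother body}
Our main result involves no limit, and $cN$ need not be an integer.

\begin{theorem}\label{thm:main}
Suppose $a^2\ge4c$. Let $N>0$ be real and let $1\le n\le t^*N$. Then the zeros of $P_{n,N}$ are real and simple, they strictly interlace with those of $P_{n-1,N}$, and they lie in the open interval $(-x_1(t),x_1(t))$ with $t=n/N$.
\end{theorem}

In the remaining part of Phase 1 we need the charges to be large.

\begin{theorem}\label{thm:large}
For every $\delta\in(0,1]$ there is a constant $C_\delta$, depending on $\delta$ only, with the following property. Suppose $a^2\ge2c$, $cN\ge C_\delta$ and $1\le n\le t^*N$. Then the zeros of $P_{n,N}$ are real and simple, they strictly interlace with those of $P_{n-1,N}$, and they lie in $(-x_1(t),x_1(t))$ with $t=\max(n/N,\delta t^*)$.
\end{theorem}

\subsection{Beyond the critical time}
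In neither theorem can $t^*$ be replaced by a larger number.

\begin{theorem}\label{thm:sharp}
Fix $a,c$ with $a^2\ge2c$. There is $T>t^*$ such that, if $n,N\to\infty$ with $n/N\to t\in(t^*,T)$, then no weak limit of the normalized zero counting measures of $P_{n,N}$ is supported on $\mathbb R$.
\end{theorem}

Thus, for fixed $a^2\ge2c$, the lowest degree at which a non-real zero occurs exceeds $t^*N$ for large $N$, and it is asymptotic to $t^*N$.

\subsection{Recurrence and string equations}
The substitution $z\mapsto\sqrt{2c}\,z$ replaces $(a^2,c,N,t)$ by $(\frac{a^2}{2c},\frac12,2cN,\frac t{2c})$. \emph{From now on we take $c=\frac12$}, except in Section~\ref{sec:end}. We drop $N$ from the notation and put
\[
\tau=a^{-2},\qquad \eps=1/N,\qquad t_k=k\eps .
\]
The conditions $a^2\ge2c$ and $a^2\ge4c$ become $\tau\le1$ and $\tau\le\frac12$. With sequences $t_k,\xi_k,\eta_k$ we always associate
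\begin{equation}\label{notation}
\begin{gathered}
u_k=\xi_k+\eta_k,\qquad r_k=t_k+u_k,\qquad s_k=1-u_k,\\
\sigma_k=\frac{r_k}{s_k},\qquad e_k=\frac{r_k}{1+t_k}=\frac{\sigma_k}{1+\sigma_k},\qquad g_k=\frac{r_k}{s_k^2},\\
v_k=1-\xi_k-\xi_{k+1},\qquad X_k=\xi_k-\eta_{k+1},\qquad Y_k=\xi_{k+1}-\eta_k,\\
b_k=\tau\sigma_kv_{k-1}v_k,\qquad \gamma_k=b_k(1+\sigma_{k-1}).
\end{gathered}
\end{equation}
Note that
\begin{equation}\label{sv}
s_k=v_k+Y_k=v_{k-1}+X_{k-1}.
\end{equation}

\begin{theorem}\label{thm:rec}
Let $a,N>0$. There are $\xi_k,\eta_k\ge0$, with $\xi_{-1}=\xi_0=\eta_0=\eta_1=0$, such that
\begin{equation}\label{signs}
v_k>0,\qquad X_k\ge0,\qquad Y_k\ge0
\end{equation}
for $k\ge0$, and such that for $k\ge1$ we have $h_k/h_{k-1}=r_k$, the recurrence
\begin{equation}\label{rec}
P_{k+1}=zP_k-\gamma_k\left(P_{k-1}-e_{k-1}zP_{k-2}\right),\qquad P_{-1}=0,\ P_0=1,\ P_1=z,
\end{equation}
and the string equations
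\begin{align}
\xi_k&=F_k:=\tau^2g_kv_{k-1}^2v_k^2\,(1+g_{k-1}X_{k-2})(1+g_{k+1}Y_{k+1}),\label{F}\\
\eta_k&=G_k:=g_kX_{k-1}Y_k.\label{G}
\end{align}
\end{theorem}

That insertions lead to a recurrence of finite length, with coefficients governed by a string equation, was observed by Teodorescu, Bettelheim, Agam, Zabrodin and Wiegmann \cite[Section 2]{TBAZW}. What we need is the explicit form above and, above all, the inequalities \eqref{signs}.

\subsection{About the proofs and the plan of the paper}
For \emph{constant} coefficients $\gamma,e>0$, Adams \cite{Ad} proved that \eqref{rec} generates polynomials with only real zeros if and only if $e\le1/9$. It turns out that the continuum limit of $e_k$ reaches $1/9$ precisely at $t^*$. The proof in \cite{Ad} uses the rational generating function and does not apply to varying coefficients. We use instead two invariant cones of convex sequences, in the spirit of disconjugacy theory \cite{Ha}.

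The resulting criterion asks for $e_k\le1/9$ and for the monotonicity of a certain combination of the coefficients. To verify it we must know the coefficients to within a fraction of the step $\eps$. As in the work of Freud \cite{Fr} and of Lew and Quarles \cite{LQ} on the quartic weight, it is positivity that singles out the relevant solution of the string equations.

Section~\ref{sec:string} contains the proof of Theorem~\ref{thm:rec} and the continuum limit, and Section~\ref{sec:crit} contains the criterion. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main} by a maximum principle with explicit constants. Theorems~\ref{thm:large} and~\ref{thm:sharp} are proved in Section~\ref{sec:large}, where the condition $a^2\ge2c$ serves to exclude solutions of period two.

\section{String equations}\label{sec:string}

\subsection{Proof of Theorem \ref{thm:rec}}
Let $\langle\cdot,\cdot\rangle$ be the inner product in \eqref{orth}. Put $\varphi_k=P_k/\sqrt{h_k}$, $\rho_k=\sqrt{h_k/h_{k-1}}$ and $\rho_0=0$. By symmetry $\varphi_k$ has real coefficients and the parity of $k$, and the inner products that we compute are real. If $p$ and $(z^2+a^2)q$ are polynomials, then integration by parts gives
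\begin{equation}\label{adj}
\langle Dp,q\rangle=\langle p,zq\rangle,\qquad Dp=\eps p'+\frac{zp}{z^2+a^2}.
\end{equation}
The integrals converge, and small circles around $\pm ia$ do not contribute, since the weight vanishes there to order $N>0$. Put
\[
R_0=\frac{a}{z^2+a^2},\qquad R_1=\frac z{z^2+a^2},\qquad R_{k+2}=-R_k .
\]
Then $zR_k-aR_{k+1}$ is a constant, equal to $1$ for $k=1$. If $p$ is monic, with the degree and parity of $P_k$, then $Dp-i^{-k}p(ia)R_{k+1}$ is a polynomial. It is zero for $k=0$ and has leading term $(1+t_k)z^{k-1}$ otherwise.

Let $E_k$ be the component of $R_k$ orthogonal to the polynomials of degree less than $k$, and define
\begin{gather*}
p_k=i^{-k}\varphi_k(ia),\qquad q_k=\langle R_k,\varphi_k\rangle,\qquad K_k=p_k\varphi_k-p_{k-2}\varphi_{k-2}+p_{k-4}\varphi_{k-4}-\cdots,\\
A_k=\|K_k\|^2,\qquad B_k=\|E_k\|^2,
\end{gather*}
with $K_{-1}=K_{-2}=0$. Thus $E_k+E_{k+2}=q_k\varphi_k$, $A_k-A_{k-2}=p_k^2$ and $B_k-B_{k+2}=q_k^2$. By \eqref{adj}, for $j\le k$ we have $\langle z\varphi_k,\varphi_j\rangle=p_j\langle\varphi_k,R_{j+1}\rangle$ and $\langle D\varphi_k,\varphi_j\rangle=\rho_k\delta_{j,k-1}$. Hence
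\begin{equation}\label{ladder}
z\varphi_k=\rho_{k+1}\varphi_{k+1}+q_kK_{k-1},\qquad D\varphi_k=\rho_k\varphi_{k-1}+p_kE_{k+1}.
\end{equation}
We evaluate the first identity at $ia$, and we pair the second with $R_{k+1}$ using \eqref{adj}. This gives
\begin{equation}\label{pq}
\rho_{k+1}p_{k+1}=ap_k+q_kA_{k-1},\qquad \rho_kq_{k-1}=aq_k+p_kB_{k+1},
\end{equation}
where $\rho_0q_{-1}$ is to be read as $1/p_0$.

Now define $\xi_k=A_{k-1}B_k$ and $\eta_k=A_{k-2}B_{k+1}$. Then
\[
X_k=q_k^2A_{k-1}\ge0,\qquad Y_k=p_k^2B_{k+1}\ge0 .
\]
By \eqref{pq}, the sequence $\rho_kp_kq_{k-1}$ starts at $1$ and has increments $X_k-Y_k$. So does $s_k$. Together with \eqref{sv} and \eqref{pq} this shows that
\begin{equation}\label{svpq}
s_k=\rho_kp_kq_{k-1},\qquad v_k=ap_kq_k .
\end{equation}
Next, \eqref{ladder} and \eqref{adj} give
\begin{equation}\label{norm}
\rho_{k+1}^2+X_k=\|z\varphi_k\|^2=\langle D(z\varphi_k),\varphi_k\rangle=1+t_{k+1}-v_k,
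\end{equation}
and therefore $\rho_{k+1}^2=r_{k+1}$.

To prove $v_k>0$, consider the subharmonic function $|\zeta^k\varphi_k(1/\zeta)|^2|1+a^2\zeta^2|^N$. Its mean $I(x)$ over the circle $|\zeta|=x^{-1/2}$ is continuous, non-increasing in $x$, and not constant. The number $\|z\varphi_k\|^2$ is the mean of the probability density on $(0,\infty)$ that is proportional to $I(x)x^{k+N}e^{-Nx}$. It is therefore strictly less than the mean without the factor $I$, which is $1+t_{k+1}$. By \eqref{norm} we get $v_k>0$. In particular $p_k,q_k\ne0$, and $\xi_k>0$ for $k\ge1$.

From \eqref{svpq} we have $(p_kq_{k-1})^2=1/g_k$ and $\rho_kq_kp_{k-1}=b_k$. Since $X_{k-1}Y_k=(p_kq_{k-1})^2\eta_k$ and $X_kY_{k-1}=(q_kp_{k-1})^2\xi_k$, we obtain \eqref{G} and
\begin{equation}\label{F2}
X_kY_{k-1}=\tau^2g_kv_{k-1}^2v_k^2\,\xi_k .
\end{equation}
Equation \eqref{G}, which is trivially true for $k=0$, implies
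\begin{equation}\label{xiXY}
\xi_k=X_k(1+g_{k+1}Y_{k+1})=Y_{k-1}(1+g_{k-1}X_{k-2}),
\end{equation}
and so \eqref{F2} is equivalent to \eqref{F}.

Finally, we insert the first identity of \eqref{ladder} into $K_{k-1}+K_{k-3}=p_{k-1}\varphi_{k-1}$. We get $zP_1-P_2=b_1$ and, for $k\ge2$,
\[
zP_k-P_{k+1}+\frac{\rho_k\rho_{k-1}q_k}{q_{k-2}}\,(zP_{k-2}-P_{k-1})=b_kP_{k-1}.
\]
The fraction equals $b_k\sigma_{k-1}=\gamma_ke_{k-1}$ by \eqref{svpq}. This is \eqref{rec}. \qed

\subsection{An a priori bound}
A \emph{frozen solution at time $t>0$} is a solution $(\xi_k,\eta_k)_{k\in\mathbb Z}$ of \eqref{signs}, \eqref{F}, \eqref{G} with $\xi_k,\eta_k\ge0$, in which every $t_k$ is replaced by $t$. The next lemma holds both for $t_k=k\eps$ and for $t_k=t$.

\begin{lemma}\label{lem:apriori}
For non-negative sequences, \eqref{signs} and \eqref{G} imply
\begin{equation}\label{AP}
F_k\le\tau^2(t_k+\xi_k)(1+t_k-\xi_k)^2 .
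\end{equation}
\end{lemma}
\begin{proof}
By \eqref{sv} and \eqref{xiXY}, and since $Y_{k+1}\le s_{k+1}$,
\[
v_k(1+g_{k+1}Y_{k+1})=s_{k+1}(1+g_{k+1}Y_{k+1})-\xi_k\le1+t_{k+1}-\xi_k .
\]
In the same way $v_{k-1}(1+g_{k-1}X_{k-2})\le1+t_{k-1}-\xi_k$. Also $g_kv_{k-1}v_k\le g_k(s_k^2-X_{k-1}Y_k)=t_k+\xi_k$. We multiply the three inequalities and use $t_{k-1}+t_{k+1}=2t_k$.
\end{proof}

\subsection{Constant solutions and the critical time}

\begin{lemma}\label{lem:const}
Let $\tau\le1$.
\begin{enumerate}
\item[\rm(a)] There is $t_c>1$ such that a constant frozen solution $(\xi(t),\eta(t))$ exists exactly for $0<t<t_c$. It is unique and smooth in $(\tau,t)$. Both components increase with $t$ and tend to $0$ as $t\to0$.
\item[\rm(b)] If $\tau\le\frac12$ and $t\le\frac14$, then $\xi'(t)\le\frac13$ and $\eta'(t)\le\frac1{36}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The equations are $\eta=gX^2$ and $X^2=\tau^2gv^4\xi$, with $X=\xi-\eta$ and $v=1-2\xi$. Write $\eta=\beta^2\xi$ with $0<\beta<1$, and $\tau\xi=\beta\chi^2$ with $\chi>0$. Eliminating $g$ gives
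\[
\frac{\xi}{(1-2\xi)^2}=\frac{\tau\beta}{(1-\beta^2)^2},
\]
so $\xi$ and $\eta$ increase with $\beta$. In terms of $\chi$, the two equations are equivalent to
\begin{equation}\label{chi}
2\beta\chi^2+(1-\beta^2)\chi=\tau,\qquad \tau t=\beta(1+2\beta\chi-\chi^2),
\end{equation}
and we have
\begin{equation}\label{sover}
s/v=1+\beta\chi,\qquad \tau r=\beta(1+\beta\chi)^2 .
\end{equation}
The first equation in \eqref{chi} shows that $\chi<1$ and that $d\chi/d\beta$ has the sign of $\beta-\chi$. Hence
\[
\tau\frac{dt}{d\beta}=1+4\beta\chi-\chi^2+2\beta(\beta-\chi)\frac{d\chi}{d\beta}\ge1-\chi^2>0 .
\]
This proves (a), with $t_c$ the value of $t$ at $\beta=1$.

If $\tau\le\frac12$ and $\beta\le\tau/3$, then \eqref{chi} gives $\beta\le\chi\le\tau$. So $\chi$ is non-increasing there, and the derivatives of $\tau t$, $\tau\xi$, $\tau\eta$ with respect to $\beta$ are $\ge\frac34$, $\le\frac14$, $\le\frac1{48}$, respectively. In particular this range of $\beta$ covers $t\le\frac14$, and (b) follows.
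\end{proof}

We put $\xi(0)=\eta(0)=0$, and we write $u(t),e(t),\gamma(t),\dots$ for the quantities \eqref{notation} of the constant solution. Direct substitution shows that
\[
\xi=\frac{4\kappa^2}{(1-\alpha^4)^2},\qquad\eta=\alpha^4\xi
\]
is a bijection between the solutions of \eqref{params} with $\rho,\kappa>0$, $0<\alpha<1$ and the constant frozen solutions, under which
\begin{equation}\label{dict}
r=\rho^2,\qquad s=\frac{2\rho\kappa}{\alpha^2},\qquad v=\frac{2\kappa a}{\alpha},\qquad b=2\rho\kappa,\qquad f(\lambda/\rho)=\frac{\lambda(\lambda^2+\gamma)}{\lambda^2+\gamma e}.
\end{equation}
This applies to the map of Section~\ref{sec:KKL}, since there $\kappa>0$ by $w_1^2+w_2^2=2\kappa/\rho-2\alpha^2$. It also defines $f$ for $t^*\le t<t_c$.

The critical points of $f$ are given by $\lambda^4-\gamma(1-3e)\lambda^2+\gamma^2e=0$, a quadratic equation in $\lambda^2$ with discriminant $\gamma^2(1-e)(1-9e)$. They are real and distinct for $e<\frac19$, in which case $x_1\ne x_2$, and they are non-real for $\frac19<e<1$. Since $\sigma(t)$ and $e(t)$ are strictly increasing, we conclude that $t^*$ is characterized by
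\begin{equation}\label{tstar}
e(t^*)=\tfrac19,\qquad\text{equivalently}\qquad \sigma(t^*)=\tfrac18,\qquad\text{equivalently}\qquad 8t^*+9u(t^*)=1 .
\end{equation}
In particular $t^*<\frac18$. For $0<t\le t^*$ and $x=x_1(t)$, the equation $f(\lambda/\rho)=x$ factors as
\begin{equation}\label{cubic}
\lambda^3-x\lambda^2+\gamma\lambda-\gamma ex=(\lambda-\lambda_1)^2(\lambda-\lambda_2),\qquad \lambda_1\ge\lambda_2>0,
\end{equation}
with $\lambda_1=\rho w_1$, because $f$ increases on $[w_1,\infty)$. Comparing coefficients, we get
\begin{equation}\label{vieta}
x\le3\lambda_1,\qquad \gamma\le x\lambda_1,\qquad 3\gamma\le x^2 .
\end{equation}

\section{Four term recurrences with real zeros}\label{sec:crit}
In this section $n\ge2$, and $P_0,\dots,P_n$ are defined by \eqref{rec} with arbitrary coefficients satisfying
\begin{equation}\label{ninth}
e_0=0,\qquad \gamma_k>0,\quad 0<e_k\le\tfrac19\qquad\text{for }1\le k\le n-1 .
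\end{equation}
For $1\le k\le n-2$ we put
\[
Z_k=\frac{2\gamma_k}{9e_k(1-3e_{k+1})},\qquad \Gamma_k=\gamma_k(1-3e_{k-1}).
\]

\subsection{Interlacing}
\begin{proposition}\label{prop:real}
Suppose that for some $m\in\{0,\dots,n-2\}$,
\[
Z_{m+1}\le\dots\le Z_{n-2}\qquad\text{and}\qquad 9\gamma_k\le2\min_jZ_j\quad\text{for }1\le k\le m .
\]
Then $P_n$ and $P_{n-1}$ have real, simple and strictly interlacing zeros.
\end{proposition}
\begin{proof}
We first show that $P_n$ and $P_{n-1}$ have no common real zero. Since $P_k$ has the parity of $k$ and $P_{2k}(0)\ne0$, it is enough to consider $z>0$. Write $P_k(z)=(3z)^ke_1\cdots e_k\,y_k$ and $y_{-1}=0$. For $1\le k\le n-2$ the recurrence becomes
\begin{equation}\label{yrec}
y_{k-2}-3y_{k-1}+\frac{z^2}{Z_k}\,\frac{2}{3-\vartheta}\,(3y_k-\vartheta y_{k+1})=0,\qquad\vartheta=9e_{k+1}\in(0,1].
\end{equation}
Let $\mathbf y_k=(y_{k-1},y_k,y_{k+1})$. We call $\mathbf y_k$ \emph{rising} if $y_{k-1}+y_{k+1}\ge2y_k$ and $0\le y_{k-1}<y_k$. We call it \emph{falling} if $y_{k-1}+y_{k+1}\ge2y_k$ and $0\le y_{k+1}<y_k$.

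\smallskip
(i) \emph{If $z^2\ge Z_k$ and $\mathbf y_{k-1}$ is rising, then so is $\mathbf y_k$.} Indeed, $0<3y_{k-1}-y_{k-2}\le y_k+y_{k-1}$, and \eqref{yrec} gives
\[
\vartheta y_{k+1}\ge3y_k-\tfrac{3-\vartheta}2(y_k+y_{k-1})=\tfrac32(y_k-y_{k-1})+\tfrac\vartheta2(y_k+y_{k-1})\ge\vartheta(2y_k-y_{k-1}).
\]

(ii) \emph{If $z^2\le Z_k$ and $\mathbf y_k$ is falling, then so is $\mathbf y_{k-1}$.} Indeed, $3y_k-\vartheta y_{k+1}>0$, and \eqref{yrec} gives
\[
y_{k-2}\ge3y_{k-1}-2y_k-\tfrac{2\vartheta}{3-\vartheta}(y_k-y_{k+1})\ge3y_{k-1}-2y_k-(y_{k-1}-y_k)=2y_{k-1}-y_k .
\]

We claim that there is $j\le n-2$ such that $\mathbf y_j$ is rising and $z^2\le Z_k$ for $j<k\le n-2$. The triple $\mathbf y_0=(0,1,\frac1{3e_1})$ is rising, so we can take $j=0$ if $z^2\le Z_k$ for all $k$. Otherwise $z^2\ge\frac92\gamma_k$ for $k\le m$. Then \eqref{rec} gives by induction $P_{k+1}(z)\ge\frac23zP_k(z)>0$, and so $y_{k+1}\ge2y_k$, for $k\le m$. Hence $\mathbf y_m$ is rising. The claim follows by applying (i) for as long as $Z_k\le z^2$.

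Suppose now that $P_n(z)=P_{n-1}(z)=0$. Then \eqref{rec} with $k=n-1$ gives $\mathbf y_{n-2}=y_{n-2}\cdot(3,1,0)$. Here $y_{n-2}\ne0$, since otherwise \eqref{yrec} would give $y_0=0$. Thus one of $\pm\mathbf y_{n-2}$ is falling, and by (ii) one of $\pm\mathbf y_j$ is falling. This is impossible, as $\mathbf y_j$ is rising.

To finish the proof we deform the coefficients. For $0\le\theta\le1$, replace $e_k$ by $\theta e_k$ and, for $k\le n-2$, replace $\gamma_k$ by $\gamma_k(1-3\theta e_{k+1})/(1-3e_{k+1})$. For $\theta>0$ this multiplies $Z_k$ by $1/\theta$ and $\gamma_k$ by at most $1/\theta$. So the hypotheses persist, and there is no common real zero. For $\theta=0$ we have a three term recurrence with positive coefficients, for which the conclusion is classical. The set of $\theta$ for which the conclusion holds is open. It is also closed, because weakly interlacing real zeros are simple and strictly interlacing when there is no common zero. Hence it contains $\theta=1$.
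\end{proof}

\subsection{The largest zero}
\begin{proposition}\label{prop:largest}
Let $x,\gamma>0$ and $0<e\le\frac19$ satisfy \eqref{cubic}, and put $\Gamma=\gamma(1-3e)$. If $\gamma_k\le\gamma$ for $1\le k\le n-1$ and $\Gamma_k\le\Gamma$ for $1\le k\le n-2$, then $P_n>0$ on $[x,\infty)$.
\end{proposition}
\begin{proof}
For $z\ge x$, the numbers $(x/z)^kP_k(z)$ satisfy the recurrence at the point $x$, with $\gamma_k$ multiplied by $x^2/z^2\le1$. So it suffices to treat $z=x$. Write $P_k=P_k(x)$ and $Q_k=P_k-\lambda_1P_{k-1}$. Then $Q_0=1$ and $Q_1-\lambda_1Q_0=\lambda_2>0$. By \eqref{cubic} and \eqref{rec},
\[
(Q_{k+1}-\lambda_1Q_k)-\lambda_2(Q_k-\lambda_1Q_{k-1})=(\gamma-\gamma_k)\left(P_{k-1}-\tfrac x3P_{k-2}\right)+(\Gamma-\Gamma_k)\tfrac x3P_{k-2}
\]
for $1\le k\le n-2$. Since $x/3\le\lambda_1$, induction gives $Q_{k+1}\ge\lambda_1Q_k>0$ for $k\le n-2$. Thus $P_0,\dots,P_{n-1}$ are positive, and by \eqref{vieta}
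\[
P_n\ge xP_{n-1}-\gamma_{n-1}P_{n-2}>(x\lambda_1-\gamma)P_{n-2}\ge0 .\qedhere
\]
\end{proof}

For the coefficients of Theorem~\ref{thm:rec} we have
\begin{equation}\label{ZGamma}
Z_k=\frac{2\tau}9\,\frac{v_{k-1}v_k\,(1+t_{k-1})(1+t_k)}{s_{k-1}s_k\,(1-3e_{k+1})},\qquad \Gamma_k=b_k(1-2\sigma_{k-1}).
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
Throughout this section $\tau\le\frac12$. We set $t_{-1}=0$ and write $\dot g_k=\partial g_k/\partial u_k=(s_k+2r_k)/s_k^3$.

\subsection{Rough bounds and small degrees}
\begin{lemma}\label{lem:box}
We have $\xi_k\le0.48\,t_k$ if $t_k\le\frac14$, and $\eta_k\le0.03\,t_k$ if $t_{k+1}\le\frac14$. The same bounds hold for the constant solutions with $t\le\frac14$.
\end{lemma}
\begin{proof}
If $\xi_k>0.48\,t_k$, then \eqref{AP} gives $1\le\frac14(1+\frac1{0.48})\,1.13^2<1$, which is absurd. Next, $\eta_k\le\xi_{k-1}\le0.12$ gives $g_k\le0.85$. By \eqref{G} we have $\eta_k\le g_k\xi_{k-1}\xi_{k+1}\le0.0576\,g_kt_k$. This yields $\eta_k\le0.0123$, then $g_k\le0.51$, and then the claim.
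\end{proof}

We can now settle $n\le4$. From \eqref{rec},
\[
P_2=z^2-b_1,\qquad P_3=z^3-(b_1+b_2)z,\qquad P_4=z^4-(b_1+b_2+b_3)z^2+b_1b_3(1+\sigma_2).
\]
Let $t=t_n\le t^*<\frac18$. For $k<n$ we have $b_k\le\tau r_k\le1.51\,\tau t_k$ and $v_k\ge0.88$. If $n=4$, then $P_4(0)>0$, while the value of $P_4$ at $z^2=b_1+b_2$ is $b_3\sigma_2(b_1-\tau v_1v_2)<0$. So for all $n\le 4$ the zeros are real, simple and interlacing. Their squares are at most $b_1+\dots+b_{n-1}<3\tau t$. The constant solution satisfies
\begin{equation}\label{v2s}
v^2/s\ge(1-2u)^2/(1-u)\ge1-3u,
\end{equation}
so \eqref{vieta} gives $x_1(t)^2\ge3b\ge3\tau r(1-3u)=3\tau(t+u(1-3r))\ge3\tau t$. This proves the theorem for $n\le4$.

From now on $5\le n\le t^*N$. Then $N\ge40$ and $M:=\lfloor N/4\rfloor\ge2n$.

\subsection{Comparison with the continuum limit}
Put $d_k=|\xi_k-\xi(t_k)|$ and $\hat d_k=|\eta_k-\eta(t_k)|$.

\begin{proposition}\label{prop:compare}
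We have $d_k\le0.38\,\eps$ and $\hat d_k\le0.02\,\eps$ for $k\le n-1$, and $d_n\le0.53\,\eps$.
\end{proposition}
\begin{proof}
Regard $F_k$ and $G_k$ as functions of independent variables $t_j,\xi_j,\eta_j$ on the convex set
\begin{equation}\label{box}
0\le t_j\le\tfrac14,\qquad0\le\xi_j\le0.48\,t_j,\qquad0\le\eta_j\le0.03\,t_j,\qquad X_j,Y_j\ge0 .
\end{equation}
On this set $v_{k-1},v_k\le s_k$, and for every index
\begin{gather*}
r\le1.51\,t,\qquad s\ge0.8725,\qquad g\le0.496,\qquad \dot g\le2.46,\qquad X,Y\le0.12,\\
rs\le0.33,\qquad rs^2\le0.288,\qquad s(s+2r)=(1+t)^2-r^2\le1.5 .
\end{gather*}
The last two factors in \eqref{F} are each at most $1.06$. Therefore
\begin{equation}\label{Fbound}
F_k\le0.281\,r_kv_{k-1}^2v_k^2/s_k^2,
\end{equation}
and $F_k$ with one of these two factors omitted is at most $0.265\,r_ks_k^2$. The quantities $J=F_k(1/r_k+2/s_k)$, $L^-=2F_k/v_{k-1}$ and $L^+=2F_k/v_k$ satisfy
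\[
J\le0.422,\qquad L^\pm\le\min(0.186,\,0.85\,t_k).
\]
Differentiating \eqref{F} and \eqref{G}, we find
\begin{gather*}
\frac{\partial F_k}{\partial\xi_k}=J-L^--L^+,\qquad \frac{\partial F_k}{\partial\eta_k}=J,\qquad -L^\pm\le\frac{\partial F_k}{\partial\xi_{k\pm1}}\le0,\qquad 0\le\frac{\partial F_k}{\partial t_{k\pm1}}\le0.064\,t_k,\\
0\le\frac{\partial F_k}{\partial\xi_{k\pm2}}\le\min(0.038,\,0.2\,t_k),\qquad \left|\frac{\partial F_k}{\partial\eta_{k\pm1}}\right|\le\min(0.038,\,0.2\,t_k),\\
0\le\frac{\partial G_k}{\partial\xi_{k\pm1}}\le\min(0.06,\,0.24\,t_k),\qquad 0\le\frac{\partial G_k}{\partial\xi_k}\le0.036,\qquad\frac{\partial G_k}{\partial\eta_k}\le0.036 .
\end{gather*}

Fix $k$, and integrate these derivatives along the segment from the constant solution at time $t_k$ to the actual data. By Lemma~\ref{lem:box} the segment lies in \eqref{box}, provided that $k\le M-1$ in the case of $G_k$ and $k\le M-2$ in the case of $F_k$. We split
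\[
\xi_{k+j}-\xi(t_k)=\big(\xi_{k+j}-\xi(t_{k+j})\big)+\big(\xi(t_{k+j})-\xi(t_k)\big),
\]
and likewise for $\eta$. The second terms are bounded by Lemma~\ref{lem:const}(b). For $\xi$, the second terms at $j$ and $-j$ contribute with opposite signs, and so do the increments of $t_{k\pm1}$. Thus only one term of each such pair needs to be counted. Since $\frac{0.85}3+\frac{0.4}3+0.064+\frac{0.4}{36}<0.5$, we obtain
\begin{equation}\label{ineqG}
0.964\,\hat d_k\le0.036\,d_k+0.06\,(d_{k-1}+d_{k+1})+0.08\,t_k\eps
\end{equation}
for $1\le k\le M-1$, and
\begin{multline}\label{ineqF}
0.578\,d_k\le L^-(d_{k-1}-d_k)+L^+(d_{k+1}-d_k)\\
+0.038\,(d_{k-2}+d_{k+2}+\hat d_{k-1}+\hat d_{k+1})+0.422\,\hat d_k+0.5\,t_k\eps
\end{multline}
for $1\le k\le M-2$. Here $L^\pm$ now denote the averages over the segment.

We compare $d_k$ with the increasing sequence
\[
\omega_k=1.6\,t_k\eps+\psi_k,\qquad\psi_k=0.12\cdot2^{k+1-M}.
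\]
Suppose that $\Lambda=\max_{k\le M}d_k/\omega_k>1$. Since $d_{-1}=d_0=0$ and $d_k\le0.12$, the maximum is attained at some $k$ with $1\le k\le M-2$. By \eqref{ineqG} and $\hat d_0=0$ we have $\hat d_j\le\Lambda(0.35\,t_j\eps+0.2\,\psi_j)$ for $0\le j\le M-1$. We insert this in \eqref{ineqF}, divide by $\Lambda$, and use $\eps\le\frac1{40}$ and $t_{k-2}+t_{k+2}\le3t_k$. The term with $L^-$ is non-positive, and we get
\begin{align*}
0.578\,\omega_k&\le\big(0.034+0.038\,(4.8+0.7)+0.422\cdot0.35+0.5\big)\,t_k\eps\\
&\qquad+\big(0.186+0.038\,(4.25+0.5)+0.422\cdot0.2\big)\,\psi_k\ \le\ 0.9\,t_k\eps+0.46\,\psi_k .
\end{align*}
This is false, because $0.578\cdot1.6>0.92$. Hence $d_k\le\omega_k$ for all $k\le M$.

Since $N<4(M+1)$ and $M\ge2n\ge10$, we have $\psi_{n-1}\le0.48\,(M+1)2^{-M/2}\eps\le0.165\,\eps$. With $t_n\le\frac18$ this gives the bounds on $d_k$. For $k\le n-1$ we repeat the derivation of \eqref{ineqG} with $t_j\le\frac18$, so that $X,Y\le0.06$, $g\le0.216$ and $\dot g\le1.61$. The result is
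\[
0.994\,\hat d_k\le0.006\,d_k+0.013\,(d_{k-1}+d_{k+1}+\eps/3)\le0.019\,\eps .\qedhere
\]
\end{proof}

\subsection{Verification of the criteria}
Let $t=t_n$. We check the hypotheses of Proposition~\ref{prop:real} with $m=0$, and those of Proposition~\ref{prop:largest} with $x=x_1(t)$. Since the zeros are symmetric about the origin, this will complete the proof.

\medskip\noindent\emph{Step 1: condition \eqref{ninth}.} For $k\le n-1$, Proposition~\ref{prop:compare} and \eqref{tstar} give
\[
8t_k+9u_k\le8(t^*-\eps)+9u(t^*)+3.6\,\eps<1,
\]
which says that $e_k<\frac19$. Then $r_k\le\frac18$, and $\xi_k\le0.036$ by \eqref{Fbound}. Together with Lemma~\ref{lem:box} we have, for $k\le n-1$,
\begin{equation}\label{local}
t_k\le r_k\le\tfrac18,\qquad 8r_k\le s_k,\qquad0.96\le s_k\le1,\qquad0.9\le v_k\le s_k .
\end{equation}
The same holds for the constant solution at time $t$. These inequalities are linear, so they persist along the segments used below. We measure increments $\Delta$ along a segment in units of $\eps$.

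\medskip\noindent\emph{Step 2: $Z_k<Z_{k+1}$ for $1\le k\le n-3$.} Move linearly from the data that enter $Z_k$ to those that enter $Z_{k+1}$. Then $\Delta t_j=1$, $-0.76\le\Delta\xi_j\le1.1$ and $\Delta\eta_j\ge-0.04$. The derivative of $-\log(1-3e_{k+1})$ along the segment is
\[
\frac{3(1-e_{k+1}+\Delta u_{k+1})}{1+t_{k+1}-3r_{k+1}}\ge\frac83+3\Delta u_{k+1},
\]
because the numerator is positive and the denominator lies in $(0,1]$. By \eqref{ZGamma}, the derivative of $\log Z_k$ is therefore at least
\begin{multline*}
\frac{16}9+\frac83+\Big(3-\frac1{v_k}\Big)\Delta\xi_{k+1}-\Big(\frac1{v_{k-1}}+\frac1{v_k}-\frac1{s_k}\Big)\Delta\xi_k-\Big(\frac1{v_{k-1}}-\frac1{s_{k-1}}\Big)\Delta\xi_{k-1}\\
+3\Delta\eta_{k+1}+\frac{\Delta\eta_k}{s_k}+\frac{\Delta\eta_{k-1}}{s_{k-1}}.
\end{multline*}
By \eqref{local} this is at least $4.44-2\cdot0.76-(1.224+0.112)\cdot1.1-5.1\cdot0.04>0$.

\medskip\noindent\emph{Step 3: $\gamma_k\le\gamma(t)$ for $k\le n-1$ and $\Gamma_k\le\Gamma(t)$ for $k\le n-2$.} Let $\ell=n-k\ge1$ and $U=(u(t)-u(t_k))/\eps\ge0$. Move linearly from the actual data to the constant solution at time $t$. By Proposition~\ref{prop:compare} and Lemma~\ref{lem:const},
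\begin{gather*}
\Delta u_k\ge U-0.4,\qquad\Delta\xi_k\le\Delta u_k+0.02,\qquad-0.4\le\Delta u_{k-1}\le U+0.77,\\
\Delta\xi_{k-1}\le U+0.72,\qquad\Delta\xi_{k+1}\le U+0.53 .
\end{gather*}
The derivative of $\log b_k$ is
\[
\frac{\ell+\Delta u_k}{r_k}+\frac{\Delta u_k}{s_k}-\frac{\Delta\xi_{k-1}+\Delta\xi_k}{v_{k-1}}-\frac{\Delta\xi_k+\Delta\xi_{k+1}}{v_k}.
\]
The first numerator is positive, so we may replace $1/r_k$ by $8$. Since $8+\frac1{s_k}-\frac1{v_{k-1}}-\frac1{v_k}$ lies in $[6.77,7]$, the derivative is at least
\begin{equation}\label{db}
8\ell+6.77\,U-7\cdot0.4-0.045-1.112\,(2U+1.25)\ge8\ell+4.5\,U-4.3>0 .
\end{equation}
The derivative of $\sigma_{k-1}$ is $(\ell+1+(1+\sigma_{k-1})\Delta u_{k-1})/s_{k-1}$, which is also positive. Hence $\gamma_k\le\gamma(t)$. By the same formula, the derivative of $\log(1-2\sigma_{k-1})$ is at least $-2.78\,(\ell+1)-3.13\,(U+0.77)$. Adding \eqref{db}, we see that the derivative of $\log\Gamma_k$ is at least $5.22\,\ell-9.5$, which is positive for $\ell\ge2$.

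Theorem~\ref{thm:main} is proved. \qed

\section{Proofs of Theorems \ref{thm:large} and \ref{thm:sharp}}\label{sec:large}
For $\tau$ close to $1$ the estimates of Section~\ref{sec:main} are too crude. We replace them by a monotonicity property of the string equations.

\subsection{Monotone form of the string equations}
Let $\mathcal D$ be the set of $(\tau,t)\in(0,1]\times(0,\frac17]$ for which
\begin{equation}\label{Dset}
\tau^2(1+5t)\left(\tfrac45+t\right)^2<1 .
\end{equation}
It contains $(\tau,t^*)$. This is clear if $t^*\le\frac1{16}$. Otherwise \eqref{tstar} gives $u<\frac1{18}$ and $r>\frac{17}{144}$ at $t^*$, while $u\ge\tau^2r(1-3u)^2$ by \eqref{F} and \eqref{v2s}. Then $\tau^2<0.68$, and \eqref{Dset} follows from $t^*<\frac18$.

Fix $\tau_0>0$ and let $\tau\in[\tau_0,1]$. By continuity we can choose $T>t^*$, with $T-t^*$ depending only on $\tau_0$, such that $(\tau,T)\in\mathcal D$. The function $(1+t/\xi)(1+t-\xi)^2$ decreases for $0<\xi<1$. So \eqref{AP} shows that $\xi_k<\frac15$ if $t_k\le T$, and that the same holds for frozen solutions with $(\tau,t)\in\mathcal D$. Together with $\eta_k\le\xi_{k-1}$, it also shows that
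\begin{equation}\label{small}
\xi_k,\eta_k\to0\quad\text{as }t_k\to0,\quad\text{uniformly in $N$ and $\tau\le1$.}
\end{equation}

Consider arbitrary $\xi_j\in[0,\frac15]$ and $t_j\in(0,\frac17]$. For $\eta_k\in[0,\min\xi_{k\pm1}]$ we have $\dot g_k<8$, and therefore
\[
H_k:=1-\partial G_k/\partial\eta_k=1+g_k(X_{k-1}+Y_k)-\dot g_kX_{k-1}Y_k>0 .
\]
So \eqref{G} has exactly one solution $\eta_k$ in this interval, and it is a smooth function of $t_k,\xi_{k-1},\xi_k,\xi_{k+1}$. Using $\eta_k\le g_k/25$ twice, we get $\eta_k\le0.061$ and then $\eta_k\le0.03$. Hence $\dot g_k\le3.35$ and $H_k\ge0.86$.

Let $\widetilde F_k>0$ be $F_k$ with $\eta_{k-1},\eta_k,\eta_{k+1}$ eliminated in this way. It is invariant under reflection of the indices about $k$. Implicit differentiation gives
\[
\frac{\partial\log\widetilde F_k}{\partial\xi_{k+2}}=\frac{g_{k+1}}{H_{k+1}}>0,\qquad
\frac{\partial\log\widetilde F_k}{\partial\xi_{k+1}}=-\frac2{v_k}+\frac{\dot g_kX_{k-1}}{H_k}+\frac{\dot g_{k+1}Y_{k+1}}{H_{k+1}}\le-2+\frac{1.34}{0.86}<0 .
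\]
Thus $\widetilde F_k$ decreases in $\xi_{k\pm1}$ and increases in $\xi_{k\pm2}$.

\subsection{Frozen solutions are constant}
\begin{lemma}\label{lem:liouville}
Let $(\tau,t)\in\mathcal D$. Then every frozen solution is constant. At the constant solution, the derivatives $m_j=\partial\widetilde F_k/\partial\xi_{k\pm j}$ satisfy
\begin{equation}\label{mass}
2|m_1|+2|m_2|<1-m_0 .
\end{equation}
\end{lemma}
\begin{proof}
Consider first a frozen solution with $\xi_{k+2}=\xi_k$. Then $v=1-\xi_1-\xi_2$ does not depend on $k$, we have $s_1=v+X_2$ and $s_2=v+X_1$, and \eqref{G}, \eqref{F2} read
\[
\eta_1=g_1X_2^2,\qquad\eta_2=g_2X_1^2,\qquad X_i^2=\tau^2v^4g_i\xi_i\quad(i=1,2).
\]
Put $\theta=\tau^2v^4g_1g_2$ and $\mu=(1-\theta)/(\tau^2v^4)$. Then $X_i=(1-\theta)\xi_i>0$, $g_i=\mu X_i$ and $\theta=(1-\theta)\mu X_1X_2$. Subtracting the two identities $g_is_i^2+s_i=1+t$, we find
\begin{equation}\label{two}
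(X_1-X_2)(\mu v^2-\mu X_1X_2-1)=0 .
\end{equation}
If the second factor vanishes, then $\mu v^2=1/(1-\theta)$. This gives $1-\theta=\tau v$ and $\theta=X_1X_2/v^2=\tau^2\xi_1\xi_2$. But $\tau\le1$, so that $\theta=1-\tau v\ge\xi_1+\xi_2$, a contradiction. Hence the second factor is never zero, and $\xi_1=\xi_2$.

Now take any frozen solution. Let $\phi(x,y)$ be the value of $\widetilde F_k$ at $(\xi_{k-2},\dots,\xi_{k+2})=(x,y,x,y,x)$. It is decreasing in $y$. By the monotonicity of $\widetilde F_k$, the pair $(\sup\xi_k,\inf\xi_k)$ belongs to the compact set
\[
\{(x,y)\in[0,\tfrac15]^2:\ x\le\phi(x,y),\ y\ge\phi(y,x)\}.
\]
Take a point of this set at which $x-y$ is maximal. Then $y>0$ since $\phi>0$, and $x<\frac15$ by \eqref{AP} and \eqref{Dset}. If the first defining inequality were strict we could increase $x$, and if the second were strict we could decrease $y$, without leaving the set. So both are equalities, and $x,y$ define a frozen solution of period two. Hence $x=y$, and $\sup\xi_k=\inf\xi_k$.

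Since $m_1\le0\le m_2$, inequality \eqref{mass} says that $1-m_0+2m_1-2m_2>0$. Suppose that this number is zero. Then $\xi_k=\xi(t)+(-1)^kh$ solves the frozen equations up to $\mathcal O(h^2)$. The computation above then gives \eqref{two} up to $\mathcal O(h^2)$, with $X_2-X_1=2(1-\theta)h+\mathcal O(h^2)$. So the second factor in \eqref{two} vanishes at $h=0$, which we have shown to be impossible. Thus the number has no zero on $\mathcal D$. For fixed $t$ it is continuous in $\tau$ and tends to $1$ as $\tau\to0$, because $m_j=\mathcal O(\tau^2)$. Hence it is positive.
\end{proof}

\begin{proposition}\label{prop:asym}
Let $\delta_1>0$. As $\eps\to0$ we have
\[
\xi_k=\xi(t_k)+\mathcal O(\eps^2),\qquad\eta_k=\eta(t_k)+\mathcal O(\eps^2),
\]
uniformly for $\tau\in[\tau_0,1]$ and $\delta_1\le t_k\le T-\delta_1$.
\end{proposition}
\begin{proof}
Let $\eps\to0$, let $\tau$ converge, and let $t_k\to t\in[\delta_1/2,T-\delta_1/2]$. Every subsequential limit of $(\xi_{k+j},\eta_{k+j})_j$ is a frozen solution at time $t$. By Lemmas~\ref{lem:liouville} and~\ref{lem:const}, $d_k=|\xi_k-\xi(t_k)|$ tends to zero uniformly in this range.

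By the reflection symmetry of $\widetilde F_k$, the smooth sequence $\xi(t_k)$ satisfies $\xi_k=\widetilde F_k$ with an error $\mathcal O(\eps^2)$. The mean value theorem and \eqref{mass} now give a constant $\theta<1$ such that
\[
d_k\le\theta\max_{|j|\le2}d_{k+j}+\mathcal O(\eps^2)
\]
in this range, for small $\eps$. If $\delta_1\le t_k\le T-\delta_1$ we can iterate this $\lfloor\delta_1N/4\rfloor$ times, and we get $d_k=\mathcal O(\eps^2)$. The estimate for $\eta_k$ follows, since $\eta_k$ is a smooth function of $t_k,\xi_k,\xi_{k\pm1}$ that is symmetric in $\xi_{k\pm1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:large}}
By Theorem~\ref{thm:main} and the monotonicity of $x_1$, we may assume that $\tau\ge\tau_0=\frac12$ and $n\ge2$.

For $0<t\le t^*$ the constant solution has $s\ge\frac89$ and $r\le s/8$ by \eqref{tstar}. By \eqref{sover} it has $\beta\le\frac18$ and $s/v\le\frac98$, so that $4\xi'/v\le\frac92u'/s$. Differentiating \eqref{notation} and \eqref{ZGamma} in $t$, we find
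\[
(\log Z)'\ge\frac2{1+t}+3u'-\frac{5u'}{2s}>0,\qquad(\log b)'\ge\frac{8+\frac92u'}s,\qquad(\log(1-2\sigma))'\ge-\frac{\frac83+3u'}s .
\]
In particular $e$, $\gamma$ and $\Gamma$ have positive derivatives, and
\[
2(\log b)'+3(\log(1-2\sigma))'\ge8 .
\]
Let $\delta_1>0$. Proposition~\ref{prop:asym} gives $b_k=b(t_k)+\mathcal O(\eps^2)$, $\sigma_k=\sigma(t_k)+\mathcal O(\eps^2)$ and $Z_{k+1}-Z_k=\eps Z'(t_k)+\mathcal O(\eps^2)$. Hence, if $\eps$ is small enough in terms of $\delta_1$, then
\begin{equation}\label{macro}
e_k\le e(t_{k+1}),\qquad\gamma_k\le\gamma(t_{k+1}),\qquad\Gamma_k\le\Gamma(t_{k+2}),\qquad Z_k<Z_{k+1}
\end{equation}
whenever $\delta_1\le t_k\le t^*$.

By \eqref{small} we can choose $\delta_1$, depending only on $\delta$, such that
\begin{equation}\label{micro}
e_k\le\tfrac19,\qquad9\gamma_k\le\tfrac{4\tau}{25},\qquad\Gamma_k\le\gamma_k\le\Gamma(\delta t^*)\qquad\text{whenever }t_k\le\delta_1 .
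\end{equation}
Now \eqref{macro} and \eqref{micro} give \eqref{ninth}. Since $v_j\ge\frac35$, we have $Z_j\ge\frac{2\tau}{25}$ for all $j\le n-2$. Thus Proposition~\ref{prop:real} applies with $m=\min(n-2,\lfloor\delta_1N\rfloor)$, and Proposition~\ref{prop:largest} applies with $x=x_1(t)$, $t=\max(t_n,\delta t^*)$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
Take $\tau_0=\tau$, and let $n/N\to t\in(t^*,T)$. Let $f,\rho,\kappa,\alpha$ be associated with the constant solution at time $t$ as in \eqref{dict}.

We begin with a standard argument for ratio asymptotics, cf.\ \cite{KVA}. The coefficients $\gamma_k,e_k$ with $k\le n$ are uniformly bounded, and the ratios $\Pi_k=P_k/P_{k-1}$ satisfy
\[
\Pi_{k+1}=z-\frac{\gamma_k}{\Pi_k}+\frac{\gamma_ke_{k-1}z}{\Pi_k\Pi_{k-1}} .
\]
For large $|z|$ this recursion preserves the disk $|\Pi-z|\le1$, with Lipschitz constant $\mathcal O(z^{-2})$. So the zeros of $P_n$ are uniformly bounded. Moreover, by Proposition~\ref{prop:asym} and \eqref{dict}, for every fixed $j\ge0$ we have $\varphi_{n-j}/\varphi_{n-j-1}\to w(z)$ locally uniformly for large $|z|$, where $w(z)\sim z/\rho$ is a branch of $f^{-1}$.

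From \eqref{ladder} and $E_{n+1}+E_{n-1}=q_{n-1}\varphi_{n-1}$ we get
\[
\frac{p_{n-2}}{p_n}D\varphi_n+D\varphi_{n-2}=\Big(\rho_n\frac{p_{n-2}}{p_n}+q_{n-1}p_{n-2}\Big)\varphi_{n-1}+\rho_{n-2}\varphi_{n-3}.
\]
For $k=n-1,n$, \eqref{svpq} and \eqref{dict} give $p_{k-1}/p_k=\rho_kv_{k-1}/(as_k)\to\alpha$ and $q_kp_{k-1}=b_k/\rho_k\to2\kappa$. Also
\[
D\varphi_n/\varphi_n-D\varphi_{n-2}/\varphi_{n-2}=\eps\,(\log(\varphi_n/\varphi_{n-2}))'\to0 .
\]
Dividing by $\varphi_{n-2}$, we conclude that $D\varphi_n/\varphi_n\to f(1/w(z))$. Thus every weak limit $\nu$ of the normalized zero counting measures satisfies
\[
S(z):=t\int\frac{d\nu(\zeta)}{z-\zeta}+\frac z{z^2+a^2}=f(1/w(z))\qquad\text{for large }|z| .
\]

Suppose that $\nu$ is supported on $\mathbb R$, so that $S$ is meromorphic on $\mathbb C\setminus\mathbb R$. For large $z$, the three solutions of $f(w)=z$ are near $\infty$ and $\pm i\alpha$, where $f(1/w)$ takes the distinct values $0$ and $\mp ia$. Hence $w$ is a polynomial in $f(1/w)$ whose coefficients are rational in $f(w)$. It follows that $w(z)$ continues meromorphically to both half-planes.

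Since $e(t)>\frac19$, the map $f$ has no real critical points and is an analytic diffeomorphism of $\mathbb R$. Its inverse continues $w(z)$ to a neighborhood of the real line. So $w(z)$ is meromorphic on the Riemann sphere, that is, it is a rational function with $f(w(z))=z$. This is impossible, because $f$ has degree three. \qed

\section{Conclusion and further work}\label{sec:end}
For $a^2\ge 2c$, the critical time $t^*$ of the mother body is also the asymptotic threshold for real zeros. For $a^2\ge4c$, the zeros lie on the mother body up to this threshold for every $N$.

We have not proved the latter statement for $2c\le a^2<4c$. The constant $C_\delta$ in Theorem~\ref{thm:large} comes from a compactness argument, and we have no explicit value for it. We expect that Theorem~\ref{thm:main} holds for all $a^2\ge2c$. A proof along the present lines would require a quantitative form of Lemma~\ref{lem:liouville}.

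It would also be interesting to determine by how much the first degree with a non-real zero exceeds $t^*N$. The Pearcey behavior anticipated in \cite[Section 7]{KKL} suggests the order $\sqrt N$. Finally, Theorem~\ref{thm:rec} holds for $a^2<2c$ as well. There the second factor in \eqref{two} can vanish, and one would need a version of Proposition~\ref{prop:real} for coefficients that are close to two-periodic.

\end{document}
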